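# A martingale-free convergence proof for the on-line Pick-Freeze Mirror algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this paper is to give a short proof that the Pick-Freeze Mirror algorithm of Costa, Gadat, Gendre and Klein converges almost surely to the vector of all Sobol' indices. Starting from one inequality in expectation, we show that the cube of the error on each closed index has summable increments. No martingale convergence theorem, strong convexity or spectral estimate is needed. The same inequality gives their non-asymptotic risk bounds, with explicit constants.

## 1 Introduction

### 1.1 Motivation

Global sensitivity analysis asks how much of the variability of an output $Y=f(X^1,\dots,X^p)$ is due to each group of inputs. For independent inputs, Sobol' indices answer this question by sharing out the variance of $Y$ among the subsets of $\{1,\dots,p\}$. The classical Pick-Freeze estimators [7] treat one subset at a time. Costa, Gadat, Gendre and Klein [2] estimate all the indices together, by a stochastic mirror descent on the simplex. Their main theorem [2, Theorem 3.3] is the almost sure convergence of this algorithm when $\mathbb E[Y^4]<\infty$.

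Two families of arguments for such results are relevant here. The first proves that the Bregman divergence to the target converges, by Doob's theorem or the Robbins–Siegmund theorem [13], and then identifies the limit. This is the route of [9] for online mirror descent, and of [3] and [2] for biased gradients.

The second starts from the summability of the weighted errors and shows that the errors move too slowly to oscillate. Deterministic lemmas of this type appear in [1] and [11, Lemma A.5]. The general stochastic version of Li and Milzarek [10, Theorem 2.1] controls the noise by martingale convergence, and then excludes excursions by contradiction.

Our proof is closest to the second family, but it needs neither martingales nor excursions. We borrow a device from control theory. If a function $e$ on $[0,\infty)$ is square integrable and has a bounded derivative, then $(e^3)'=3e^2e'$ is integrable, so $e$ has a limit, which must be zero (see Tao [14] and the proof of [4, Lemma 6]). We observe that a discrete version applies to the algorithm, with the noise simply bounded in absolute value. The square summability it requires comes from the relative entropy calculation that Kivinen and Warmuth [8] used for exponentiated gradient. Both parts are proved in full below.

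### 1.2 Organisation of the paper

Section 2 recalls the Sobol' indices and the Pick-Freeze identity. Section 3 describes the algorithm and states the two theorems. Section 4 compares our argument with the original one. The proofs are in Appendix A.

## 2 Variational characterization of Sobol' indices

### 2.1 Framework and notations

**Numerical code.** The vector $X=(X^1,\dots,X^p)$ has independent coordinates and law $\mathbb Q$. The real output $Y=f(X)$ satisfies
$$\mathbb E[Y^4]<\infty,\qquad m:=\mathbb E[Y],\qquad \sigma^2:=\operatorname{Var}(Y)>0 .$$

**Subset notations.** Let $\Upsilon$ be the set of the $q=2^p$ subsets of $\{1,\dots,p\}$, and let $\Delta_q$ be the set of probability vectors $s$ on $\Upsilon$ with $s_\emptyset=0$. For $s\in\mathbb R^\Upsilon$ we write $s[u]:=\sum_{v\subset u}s_v$, which is denoted by $[\mathbf M^{-1}s]_u$ in [2]. If $s$ is a probability vector, then $s[u]\in[0,1]$. By inclusion–exclusion,
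$$s_u=\sum_{v\subset u}(-1)^{|u|-|v|}\,s[v]. \tag{1}$$

**Sobol' indices.** Hoeffding's decomposition [5] provides centered, pairwise orthogonal random variables $(f_v)_{v\ne\emptyset}$ such that $\mathbb E[Y\mid X^i,\,i\in u]=m+\sum_{\emptyset\neq v\subset u}f_v$ for all $u\in\Upsilon$. The Sobol' indices are $S^*_v:=\mathbb E[f_v^2]/\sigma^2$, with $S^*_\emptyset:=0$. They form a vector $\mathbf S^*\in\Delta_q$. The closed indices are
$$\Sigma^*_u:=\frac{\operatorname{Var}(\mathbb E[Y\mid X^i,\,i\in u])}{\sigma^2}=\mathbf S^*[u].$$

### 2.2 Pick-Freeze trick

Let $X'$ be an independent copy of $X$. Denote by $Y^{(u)}$ the value of $f$ at the point with coordinates $X^i$ for $i\in u$ and $X'^i$ for $i\notin u$. Conditionally on $(X^i)_{i\in u}$, the variables $Y$ and $Y^{(u)}$ are independent and identically distributed. This gives the classical facts
$$Y^{(u)}\overset{\text{law}}{=}Y,\qquad \operatorname{Cov}(Y,Y^{(u)})=\sigma^2\,\Sigma^*_u. \tag{2}$$

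### 2.3 Variational characterization of $\mathbf S^*$

Fix a probability vector $a$ on $\Upsilon$. The objective function defined in [2, Equations (8) and (10)] is
$$\Phi^a(s):=\frac12\sum_{u\in\Upsilon}a_u\,\mathbb E\Big[\big((Y-m)\,s[u]-(Y^{(u)}-m)\big)^2\Big].$$
By (2), the expectation equals $\sigma^2(s[u]^2-2s[u]\Sigma_u^*+1)$. Hence
$$\Phi^a(s)-\Phi^a(\mathbf S^*)=\frac{\sigma^2}{2}\sum_{u\in\Upsilon}a_u\,(s[u]-\Sigma^*_u)^2, \tag{3}$$
and $\mathbf S^*$ minimizes $\Phi^a$. We use this function only for the risk bound.

## 3 Online estimation of Sobol' indices

### 3.1 Bregman divergence

Call a probability vector $s$ on $\Upsilon$ **admissible** if $s_v>0$ whenever $S^*_v>0$. In particular, $s$ is admissible if it charges every non-empty subset. For admissible $s$, the entropic Bregman divergence $\mathcal D_h(\mathbf S^*,s)$ of [2] is the finite number
$$D(s):=\sum_{v:\,S^*_v>0}S^*_v\log\frac{S^*_v}{s_v}.$$
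It is non-negative by Jensen's inequality.

### 3.2 The Pick-Freeze Mirror algorithm

Let $(X_n,X'_n,U_n)_{n\ge1}$ be i.i.d. with law $\mathbb Q\otimes\mathbb Q\otimes a$. Let $(Y_n,Y_n^{(U)})$ be the pair of Section 2.2 built from $X_n$, $X_n'$ and $u=U_n$. Put $\widehat m_0=0$ and $\widehat m_n=\frac1n\sum_{k=1}^nY_k$.

Fix deterministic steps $\eta_n\ge0$ and an admissible starting point $\hat{\mathbf S}_0$. For $n\geq0$, the algorithm computes the scalar
$$g_{n+1}:=(Y_{n+1}-\widehat m_n)^2\,\hat{\mathbf S}_n[U_{n+1}]-(Y_{n+1}-\widehat m_n)(Y^{(U)}_{n+1}-\widehat m_n),$$
and defines the probability vector $\hat{\mathbf S}_{n+1}$ by
$$\hat S_{n+1,v}\ \propto\ \hat S_{n,v}\,\exp\big(-\eta_{n+1}\,g_{n+1}\,\mathbf 1_{v\subset U_{n+1}}\big),\qquad v\in\Upsilon. \tag{4}$$
This is [2, Equations (18)–(19)] written in coordinates. The update preserves the support, so every iterate is admissible.

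### 3.3 Theoretical results

**Almost sure convergence.** The last assertion of the following theorem contains [2, Theorem 3.3]. Some Sobol' indices may vanish, and the steps need not be monotone.

**Theorem 3.1 (Almost sure convergence).** *Suppose that*
$$\sum_n\eta_n=\infty\qquad\text{and}\qquad\sum_n\eta_n^2<\infty. \tag{5}$$
*Then $\hat{\mathbf S}_n[u]\to\Sigma^*_u$ almost surely for every $u$ with $a_u>0$. In particular, if $\min_u a_u>0$, then $\hat{\mathbf S}_n\to\mathbf S^*$ almost surely.*

**Non-asymptotic upper bound.** Write
$$\bar{\mathbf S}^\eta_n:=\frac{\sum_{k=1}^n\eta_{k+1}\hat{\mathbf S}_k}{\sum_{k=1}^n\eta_{k+1}},\qquad \mathcal R_n:=\mathbb E[\Phi^a(\bar{\mathbf S}^\eta_n)]-\min\Phi^a,\qquad d_1:=\mathbb E[D(\hat{\mathbf S}_1)].$$
The proof of Theorem 3.1 shows that $d_1$ is finite.

**Theorem 3.2 (Non-asymptotic risk bound).** *Let $n\ge2$.*

*i) If $\eta_{k+1}=\mathbf 1_{k\le n-1}/\sqrt{An}$ for some $A>0$, then*
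$$\mathcal R_n\le\Big(\sqrt A\,d_1+\frac{4\,\mathbb E[Y^4]}{\sqrt A}\Big)\frac1{\sqrt n}+\frac{\sigma^2\log n}{2n}.$$

*ii) If $\eta_{k+1}=\eta_0(k+1)^{-1/2}$ for some $\eta_0>0$, then*
$$\mathcal R_n\le\frac{d_1/\eta_0+\sigma^2+16\,\eta_0\,\mathbb E[Y^4]\log n}{\sqrt n}.$$

**Remark 3.3.** The bounds of [2, Theorem 3.4] involve the quantities $\|a\|_{\exp,\ell}=\sum_ua_u2^{\ell|u|}$, which are at least $1$. The first bound follows from i) with $A=1+\sqrt{\|a\|_{\exp,2}}$. The second follows from ii) and $\sigma^2\le1+\mathbb E[Y^4]$, with a constant depending only on $\eta_0$. We read the random term $\mathcal D_h(\mathbf S^*,\hat{\mathbf S}_1)$ of that statement as its mean $d_1$. We leave out $n=1$, for which the average in i) is undefined and the second bound of [2] degenerates to zero.

## 4 Conclusions and perspectives

**Discussion on the proof.** The main change from [2] is the passage to the limit. The original proof makes $D(\hat{\mathbf S}_n)$ converge by the Robbins–Siegmund theorem. It then extracts a subsequence tending to $\mathbf S^*$, using a lower bound on the Hessian of $\Phi^a$. Finally, it returns to the whole sequence through the continuity of $D$ and the strong convexity of the entropy. Here all of this is replaced by the expansion of a cube and Tonelli's theorem. Each closed index is treated separately, so the argument does not even require a unique minimizer of $\Phi^a$.

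The preliminary estimates are shorter as well. One differentiation of (4) replaces the optimality condition and the three-point identity. The fact that the bias is quadratic in $\widehat m_n-m$, already found in [2], follows from one covariance, with no decomposition of a gradient vector. Minkowski's inequality replaces the Dharmadhikari–Jogdeo moment inequality.

**Towards rates.** Like the theorem of [2], Theorem 3.1 gives no rate for the last iterate. We do not address the almost sure rates or the central limit theorem asked for in [2].

## Appendix A. Proof of the theoretical results

### A.1 Effect of one update

The second inequality below is a form of Hoeffding's lemma [6]; compare [8].

**Lemma A.1.** *Let $s$ be admissible and let $w\in\Upsilon$. For $t\in\mathbb R$, let $s^t$ be the probability vector with $s^t_v\propto s_v\,e^{-t\mathbf 1_{v\subset w}}$. Then, for all $u\in\Upsilon$,*
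$$\big|s^t[u]-s[u]\big|\le\frac{|t|}4, \tag{6}$$
$$D(s^t)\le D(s)-t\,(s[w]-\Sigma^*_w)+\frac{t^2}8. \tag{7}$$

*Proof.* On the support of $s$ we have
$$\frac{d}{dt}\log s^t_v=s^t[w]-\mathbf 1_{v\subset w}.$$
Multiply by $s_v^t$ and sum over $v\subset u$. This shows that $-\frac{d}{dt}s^t[u]$ is the covariance of $\mathbf 1_{v\subset u}$ and $\mathbf 1_{v\subset w}$ when $v$ has law $s^t$. An indicator has variance at most $1/4$, so this covariance lies in $[-1/4,1/4]$, and (6) follows.

Multiplying instead by $-S^*_v$ and summing gives $\frac d{dt}D(s^t)=\Sigma^*_w-s^t[w]$. By (6), this differs from $\Sigma^*_w-s[w]$ by at most $|t|/4$. Integration gives (7), for either sign of $t$. ∎

### A.2 Proof of Theorem 3.1 (almost sure convergence)

Set $e_k(u):=\hat{\mathbf S}_k[u]-\Sigma_u^*\in[-1,1]$ and $\delta_k:=\widehat m_k-m$, so that $\mathbb E[\delta_k^2]=\sigma^2/k$ for $k\ge1$. Assumption (5) is used only in Step 3.

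**Step 1: Moments of $g_{k+1}$.** Fix $k\ge0$ and abbreviate
$$U=U_{k+1},\qquad x=\hat{\mathbf S}_k[U]\in[0,1],\qquad W=Y_{k+1}-\widehat m_k,\qquad W'=Y^{(U)}_{k+1}-\widehat m_k,$$
so that $g_{k+1}=xW^2-WW'$. Let $\mathbb E_k$ denote conditional expectation given $(X_j,X_j',U_j)_{j\le k}$ and $U_{k+1}$. This conditioning fixes $\hat{\mathbf S}_k$, $\delta_k$ and $U$, and it is independent of $(X_{k+1},X'_{k+1})$. By (2),
$$\mathbb E_k[W^2]=\mathbb E_k[W'^2]=\sigma^2+\delta_k^2,\qquad \mathbb E_k[WW']=\sigma^2\Sigma^*_U+\delta_k^2 .$$
Minkowski's inequality gives $\|\widehat m_k\|_{L^4}\le\|Y\|_{L^4}$, so $W$ and $W'$ have $L^4$ norms at most $2\|Y\|_{L^4}$. Using $|g_{k+1}|\le W^2+|WW'|$ and the Cauchy–Schwarz inequality for the two upper bounds, we get
$$\mathbb E_k[g_{k+1}]=\sigma^2e_k(U)-\delta_k^2(1-x),\qquad \mathbb E_k|g_{k+1}|\le2(\sigma^2+\delta_k^2),\qquad \mathbb E[g_{k+1}^2]\le64\,\mathbb E[Y^4]. \tag{8}$$

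**Step 2: Summing the squared errors.** Inequality (7) with $w=U$ and $t=\eta_{k+1}g_{k+1}$ reads
$$D(\hat{\mathbf S}_{k+1})\le D(\hat{\mathbf S}_k)-\eta_{k+1}\,g_{k+1}\,e_k(U)+\tfrac18\,\eta_{k+1}^2\,g_{k+1}^2 .$$
Since $D\ge0$, induction shows that every $D(\hat{\mathbf S}_k)$ is integrable. Since $(1-x)\,e_k(U)\le(1-x)x\le1/4$, the first identity of (8) gives
$$\mathbb E_k[g_{k+1}\,e_k(U)]\ge\sigma^2e_k(U)^2-\delta_k^2/4 .$$
Now take expectations, recall that $U$ has law $a$ and is independent of $\hat{\mathbf S}_k$, and sum over $k=1,\dots,n$. As $D\geq0$, we obtain
$$\sigma^2\sum_{k=1}^n\eta_{k+1}\sum_{u\in\Upsilon}a_u\,\mathbb E[e_k(u)^2]\ \le\ B_n:=d_1+\frac{\sigma^2}4\sum_{k=1}^n\frac{\eta_{k+1}}k+8\,\mathbb E[Y^4]\sum_{k=1}^n\eta_{k+1}^2. \tag{9}$$

**Step 3: The cube of the error has summable increments.** Fix $u$ with $a_u>0$ and write $e_k=e_k(u)$. By (5) and the Cauchy–Schwarz inequality, $\sum_k\eta_{k+1}/k<\infty$. Thus $(B_n)$ is bounded, and (9) gives
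$$\sum_{k\geq1}\eta_{k+1}\,\mathbb E[e_k^2]<\infty. \tag{10}$$
By (6), the increment $h_k:=e_{k+1}-e_k$ satisfies $|h_k|\le\eta_{k+1}|g_{k+1}|/4$. Since the errors lie in $[-1,1]$,
$$|e_{k+1}^3-e_k^3|=\big|3e_k^2h_k+(2e_k+e_{k+1})h_k^2\big|\le\eta_{k+1}\,e_k^2\,|g_{k+1}|+\eta_{k+1}^2\,g_{k+1}^2 .$$
The two upper bounds of (8), together with $e_k^2\delta_k^2\le\delta_k^2$, yield
$$\sum_{k\ge1}\mathbb E\,|e_{k+1}^3-e_k^3|\le2\sigma^2\sum_{k\ge1}\eta_{k+1}\Big(\mathbb E[e_k^2]+\frac1k\Big)+64\,\mathbb E[Y^4]\sum_{k\ge1}\eta_{k+1}^2<\infty. \tag{11}$$
By Tonelli's theorem, (11) and (10) imply that, almost surely,
$$\sum_k|e_{k+1}^3-e_k^3|<\infty\qquad\text{and}\qquad\sum_k\eta_{k+1}\,e_k^2<\infty .$$
The first series shows that $e_k^3$, and hence $e_k$, converges. The second forces the limit to be $0$, because $\sum_k\eta_k=\infty$. Therefore $\hat{\mathbf S}_k[u]\to\mathbf S^*[u]$ almost surely.

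If every $a_u$ is positive, this holds for all $u\in\Upsilon$, and (1) gives $\hat{\mathbf S}_k\to\mathbf S^*$ almost surely. ∎

### A.3 Proof of Theorem 3.2 (non-asymptotic upper bound)

We use the standard averaging argument, as in [12] and [2]. Put $T_n:=\sum_{k=1}^n\eta_{k+1}$. The convexity of $\Phi^a$, together with (3) and (9), gives
$$\mathcal R_n\le\frac{B_n}{2T_n}.$$

*i)* With $\eta=(An)^{-1/2}$ we have $T_n=(n-1)\eta$, so
$$\mathcal R_n\le\frac{d_1}{2(n-1)\eta}+\frac{\sigma^2}{8(n-1)}\sum_{k=1}^{n-1}\frac1k+4\,\mathbb E[Y^4]\,\eta .$$
For $n\ge2$ we have $2(n-1)\ge n$ and $\sum_{k=1}^{n-1}1/k\le2\log n$, which gives the stated bound.

*ii)* For $n\geq 2$ we have
$$2T_n\ge\frac{2\eta_0n}{\sqrt{n+1}}\ge\eta_0\sqrt n,\qquad \sum_{k=1}^n\frac{\eta_{k+1}}k\le\eta_0\sum_{k\ge1}k^{-3/2}\le3\eta_0,\qquad \sum_{k=1}^n\eta_{k+1}^2\le\eta_0^2\log(n+1)\le2\eta_0^2\log n .$$
Substituting these estimates in $B_n/(2T_n)$ gives the stated bound. ∎

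## References

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.* 81 (1998), 23–35.

[2] M. Costa, S. Gadat, X. Gendre and T. Klein. On-line Pick-Freeze Mirror algorithm for Sensitity Analysis. arXiv:2512.06974.

[3] M. Costa, S. Gadat and L. Huang. CV@R penalized portfolio optimization with biased stochastic mirror descent. arXiv:2402.11999.

[4] B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *Amer. Math. Monthly* 123 (2016). arXiv:1411.1611.

[5] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19 (1948), 293–325.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[7] A. Janon, T. Klein, A. Lagnoux, M. Nodet and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. *ESAIM Probab. Stat.* 18 (2014), 342–364.

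[8] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132 (1997), 1–63.

[9] Y. Lei and D.-X. Zhou. Convergence of online mirror descent. arXiv:1802.06357.

[10] X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907.

[11] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650.

[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19 (2009), 1574–1609.

[13] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[14] G. Tao. A simple alternative to the Barbălat lemma. *IEEE Trans. Automat. Control* 42 (1997), 698.
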